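# THE COST OF BEATING THE UNCERTAINTY FLOOR IN SPECTRAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose the gradient of a $d_1\times d_2$ weight matrix is known only to Frobenius accuracy $\delta$. No algorithm can then promise to return a point whose gradient has nuclear norm below $\sqrt k\,\delta$, where $k=\min(d_1,d_2)$. An optimizer visits many points, however, and the best of them may do better. How many points does it take to lower this floor by a fraction $\epsilon$? For small $\epsilon$, the known lower bound is of order $\exp(k\epsilon^2/2)$. We show that on strongly convex quadratics the answer is $\exp((1+o(1))\nu\epsilon)$ whenever $\epsilon\to0$ and $\nu\epsilon\to\infty$. Here $\nu=d_1d_2-k(k+1)/2$ is the dimension of the manifold of polar directions, and the result is uniform over matrix shapes. Independent Gaussian perturbations of one Newton step attain this count. For square matrices, its exponent is half that of a Frobenius cover of the error ball. The matching lower bound rests on a concentration inequality for Stiefel manifolds with the optimal constant for moderate deviations. On $SO(n)$, it doubles the exponent given by Ricci curvature.

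## 1 INTRODUCTION

Spectral optimizers update a weight matrix along the polar factor of its gradient, so their natural measure of stationarity is the nuclear norm (Bernstein & Newhouse, 2024). Gradient error limits how small this measure can be made. Anonymous (2026) identifies the limit for errors of Frobenius norm $\delta$. Calibrated clipping approaches $\sqrt k\,\delta$ on average along its trajectory, and no algorithm can guarantee less at a returned point.

Convergence theorems, however, are usually stated for the best iterate. This criterion rewards exploration, because an algorithm may visit a good point without recognizing it. The same paper shows that exploration is slow. Gaining a fraction $\epsilon$ requires at least $\frac23\exp(k\epsilon^2/2)$ iterates, even on quadratics with a known Hessian. It gives no matching strategy. We ask: *how many iterates are necessary and sufficient for the best one to fall a given fraction below the floor?*

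The answer depends on the set of worst errors. A matrix in the error ball has nuclear norm $\sqrt k\,\delta$ only when it is a multiple of a full-rank polar factor. The known lower bound hides one of $2^k$ diagonal sign matrices. The full set is a curved manifold of dimension

$$\nu=d_1d_2-\frac{k(k+1)}2. \tag{1}$$

This dimension turns out to be the exact price of exploration. Our contributions are the following.

- We determine the *number of candidates needed near the floor* (Theorem 1). Its logarithm is $\nu\epsilon$ to leading order. For a $4096\times4096$ layer and $\epsilon=0.01$, this leading term is about $84{,}000$, while the earlier exponent is about $0.2$.
- We find the *optimal expected gain of the best of $T$ iterates* (Corollary 2). It is $(1+o(1))\ln T/\nu$, where the earlier bound allowed $\sqrt{2\ln T/k}$.
- We prove *sharp moderate-deviation concentration on Stiefel manifolds* (Theorem 3 and Corollary 4). For 1-Lipschitz functions on $SO(n)$ and $n^{-1/2}\ll t\ll n^{1/2}$, the worst-case tail is $\exp(-(1+o(1))nt^2/4)$.

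### 1.1 Comparison with related work

**Stationarity under gradient error.** For Euclidean gradient descent, error floors appear in Ajalloeian & Stich (2020) and Stonyakin et al. (2022). Shyam & Bullins (2026) prove query lower bounds for reaching the order of the bias. We use the model of Theorem 8 in Anonymous (2026) and its device of indistinguishable quadratics. We change the hidden family and its analysis, and we add a matching algorithm. The refinement in that paper's Appendix F.6 has the same exponent $k\epsilon^2/2$ to leading order and never exceeds $2^k$ candidates.

**Coverings of Schatten balls.** Our question amounts to covering a Frobenius ball by nuclear balls. For square matrices, Hinrichs et al. (2017) determine the covering radius as $\sqrt k\,\delta\,T^{-1/k^2}$ up to constant factors. Kabluchko et al. (2020) compute the limiting volume ratio. Neither result gives a lower bound near the floor, where the whole effect is a factor $1-\epsilon$ in the radius. Our upper bound uses random coding and a change of measure, as in rate-distortion theory (Shannon, 1959).

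**Concentration on orthogonal groups.** Ricci curvature gives the tail $\exp(-(n-2)t^2/8)$ on $SO(n)$ (Gromov & Milman, 1983; Bakry & Émery, 1985; Meckes, 2019). This is the best constant we know of in the literature. Götze & Sambale (2023) develop concentration on Stiefel manifolds from the corresponding logarithmic Sobolev inequality. Our proof follows the Bakry–Émery heat-flow method. The idea of restricting a logarithmic Sobolev inequality to functions of small gradient is due to Bobkov & Ledoux (1997). Their general theorem applies here to gradients of size $O(n^{1/2})$, and we need gradients up to $o(n^{3/2})$.

## 2 Exact candidate complexity near the floor

**Notation and information model.** After transposing if necessary, matrices are $n\times k$ with $n=\max(d_1,d_2)$. We assume $n\ge3$ and put $m=nk$, so that $m/3\le\nu<m$. We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and use the Frobenius, spectral and nuclear norms $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$. The letters $c,C$ denote positive absolute constants that may change from line to line.

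The objective $f$ is a strongly convex quadratic. A randomized algorithm may make any finite number of adaptive queries to an exact Hessian oracle and to a gradient oracle with Frobenius error at most $\delta$. Starting from a given $W_0$, it produces candidates $W_0,\dots,W_{T-1}$, which are scored by

$$B_T(f)=\min_{t<T}\|\nabla f(W_t)\|_*.$$

Let $T^*(\epsilon)$ be the least $T$ for which some algorithm satisfies

$$\Pr\big(B_T(f)\le(1-\epsilon)\sqrt k\,\delta\big)\ge 2/3$$

for every such objective and every valid oracle. By scaling, $T^*$ does not depend on $\delta>0$.

**Theorem 1 (Candidate complexity).** *For $0<\epsilon\le1/2$,*

$$\big|\ln T^*(\epsilon)-\nu\epsilon\big|\le C\big(\nu\epsilon^{5/4}+\sqrt{\nu\epsilon}+1\big). \tag{2}$$

*In particular, $\ln T^*(\epsilon)=(1+o(1))\nu\epsilon$ when $\epsilon\to0$ and $\nu\epsilon\to\infty$. The lower bound holds on quadratics of condition number one. The upper bound uses one gradient query and one Hessian query.*

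*Proof idea.* Normalize $\delta=\sqrt k$. Each candidate has gradient $G-Y$, where the algorithm chooses $Y$ and the error $G$ is unknown. Let $G=Q$ be a uniformly random matrix with orthonormal columns. Any other such matrix $V$ with $\langle Y,V\rangle\le0$ gives

$$\|Q-Y\|_*\ge\langle Q-Y,V\rangle\ge k-\tfrac12\|Q-V\|_F^2. \tag{3}$$

The candidate therefore succeeds only if $Q$ is at distance at least $\sqrt{2\epsilon k}$ from a set of constant measure. Section 3 bounds the probability of this event. For the upper bound, a small Gaussian perturbation raises the expected nuclear norm only through its $\nu$ tangential components. Appendix C has the full proof. □

**Interpretation of the exponent.** Covering the error ball in Frobenius norm and using $\|\cdot\|_*\le\sqrt k\|\cdot\|_F$ gives the exponent $m\epsilon$. Theorem 1 shows that the $k(k+1)/2$ directions normal to the polar manifold cost nothing to leading order. For square matrices these are about half of all directions.

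**Corollary 2 (Expected best iterate).** *If $T\to\infty$ and $\ln T=o(d_1d_2)$, then*

$$\inf_{\rm algorithms}\ \sup_{f,\ \rm oracle}\ \mathbb E B_T(f)=\sqrt k\,\delta\left(1-(1+o(1))\frac{\ln T}{\nu}\right). \tag{4}$$

Appendix D.1 proves the corollary. It extends the range in which $\sqrt k\,\delta$ is the correct leading term from $\ln T=o(k)$ to $\ln T=o(d_1d_2)$. Section 4 shows that this range cannot be enlarged.

## 3 Sharp concentration for polar directions

Let $\mu$ be the law of the first $k$ columns of a Haar-distributed element of $SO(n)$, and let $\mathcal V$ be its support. Thus $\mathcal V$ is the Stiefel manifold if $k<n$ and is $SO(n)$ if $k=n$. Its dimension is $\nu$. Distances and gradients on $\mathcal V$ refer to the Frobenius norm.

For square matrices, inserting the curvature bound into (3) gives only half the exponent of Theorem 1. The next result recovers the other half.

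**Theorem 3 (Concentration on Stiefel manifolds).** *For every 1-Lipschitz $g:\mathcal V\to\mathbb R$ and every $t>0$,*

$$\mu\big(g\ge\mathbb E_\mu g+t\big)\le\exp\left(-\frac{(2n-k)\,t^2}{4\big(1+Cn^{-1/2}+C(t^2/n)^{1/4}\big)}\right). \tag{5}$$

*Proof idea.* Along the heat flow, Fisher information decays at a rate given by the squared second derivatives of the log-density. A partial trace of these derivatives is an $n\times n$ matrix $M$. Its skew part is fixed by the commutation relations and yields the curvature bound. Two integrations by parts show that its symmetric part is at least as large in mean square, up to an error that is small for moderate deviations. A second partial trace handles rectangular shapes. Appendix B gives the details. □

**Corollary 4 (Optimality of the constant).** *If $nt^2\to\infty$ and $t^2/k\to0$, then*

$$\sup_{g\ 1\text{-Lipschitz}}\mu\big(g\ge\mathbb E_\mu g+t\big)=\exp\left(-(1+o(1))\frac{(2n-k)t^2}{4}\right).$$

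The extremal sets come from the algorithm of Theorem 1 (Appendix D.2).

## 4 The cost of large improvements

Classical volume estimates, combined with Theorem 3, extend the picture to every $\epsilon$.

**Proposition 5 (All improvement levels).** *For $0<\epsilon<1$ and $\Lambda=\ln\frac1{1-\epsilon}$,*

$$m\max\Big\{c\Lambda,\ \Lambda-\ln\big(1+\sqrt{k/n}\big)\Big\}-C\ \le\ \ln T^*(\epsilon)\ \le\ m\Lambda+C\ln m. \tag{6}$$

Appendix D.3 contains the proof. Any fixed improvement therefore costs $\exp(\Theta(d_1d_2))$ candidates. The ratio $\ln T^*/\Lambda$ is asymptotic to $\nu$ near the floor and to $m$ as $\epsilon\to1$. When $k=o(n)$, it is asymptotic to $m$ for every fixed $\epsilon$.

## 5 Conclusion

Near the uncertainty floor, each factor of $e$ in the number of iterates lowers the best nuclear gradient norm by a fraction $1/\nu$, where $\nu$ is the dimension of the polar manifold. Gaussian perturbations attain this rate, and adaptive queries cannot improve it. One regime is not settled exactly. For fixed $\epsilon$ and $k$ proportional to $n$, we determine $\ln T^*(\epsilon)$ only to within the bounds (2) and (6).

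## A Overview

Appendix B proves Theorem 3. Appendix C bounds the success probability of one candidate from both sides and proves Theorem 1. Appendix D proves Corollaries 2 and 4 and Proposition 5.

We use two standard facts about an $a\times b$ matrix $Z$ with independent standard normal entries (Davidson & Szarek, 2001). An $L$-Lipschitz function of $Z$ has variance at most $L^2$. Also, $\mathbb E\|Z\|_{\rm op}\le\sqrt a+\sqrt b$ and $\mathbb E\|Z\|_{\rm op}^4\le C(a+b)^2$.

## B Entropy dissipation and the proof of Theorem 3

**Proposition 6 (Restricted logarithmic Sobolev inequality).** *Let $1/n\le\eta\le4$. If $\rho=e^h$ is a smooth probability density on $(\mathcal V,\mu)$ with $|\nabla h|\le\eta n^{3/2}/2$ everywhere, then*

$$\int h\rho\,d\mu\le\frac{1+C\sqrt\eta}{2n-k}\int|\nabla h|^2\rho\,d\mu. \tag{7}$$

Sections B.1–B.4 prove the proposition, and Section B.5 deduces the theorem.

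### B.1 Reduction to a second-derivative inequality

Put $l=n-k$. Regard $h$ as a function of $U\in SO(n)$ through its first $k$ columns. Unlabelled integrals are against Haar probability measure, and $\mathbb E_\rho u=\int u\rho$. Define

$$X_{ab}u(U)=\frac d{ds}\Big|_{s=0}u\big(U\exp(s(e_ae_b^\top-e_be_a^\top))\big).$$

These operators are skew-adjoint, $X_{ab}=-X_{ba}$, and

$$[X_{ab},X_{cd}]=\delta_{bc}X_{ad}+\delta_{ad}X_{bc}-\delta_{ac}X_{bd}-\delta_{bd}X_{ac},\qquad \sum_c[X_{ac},X_{cb}]=(n-2)X_{ab}. \tag{8}$$

The Laplacian $\mathcal L=\sum_{a<b}X_{ab}^2$ commutes with each of them. Let $F$ be the skew matrix with entries $F_{ab}=X_{ab}h$. Then

$$\mathbb E_\rho[F_{ab}u]=-\mathbb E_\rho[X_{ab}u],\qquad X_{ab}X_{cd}\rho=\rho\,(X_{ab}F_{cd}+F_{ab}F_{cd}). \tag{9}$$

The fields with $a<b$ and $a\le k$ project to an orthogonal basis of the tangent space of $\mathcal V$. Their lengths are $\sqrt2$ if $b\le k$ and $1$ if $b>k$. Hence

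$$|\nabla h|^2=\frac12\sum_{a<b\le k}F_{ab}^2+\sum_{a\le k<b}F_{ab}^2,$$

and the hypotheses give

$$F_{ab}=0\quad(a,b>k),\qquad \|F\|_F\le2|\nabla h|\le\eta n^{3/2}. \tag{10}$$

Define

$$J_\parallel=\mathbb E_\rho\!\!\sum_{a<b\le k}\!\!F_{ab}^2,\qquad J_\perp=\mathbb E_\rho\!\!\sum_{a\le k<b}\!\!F_{ab}^2,\qquad J=J_\parallel+J_\perp=\tfrac12\mathbb E_\rho\|F\|_F^2,$$

$$\Gamma=\sum_{a<b}\sum_{c<d}(X_{ab}F_{cd})^2,\qquad K=\mathbb E_\rho\Gamma,\qquad K_\perp=\mathbb E_\rho\sum_{a<b}\ \sum_{c\le k<d}(X_{ab}F_{cd})^2.$$

We will show that the vanishing condition and the bound on $\|F\|_F$ in (10) imply

$$(n+l)J\le(1+C\sqrt\eta)(K+K_\perp). \tag{11}$$

To see that this suffices, let $\rho_s=e^{s\mathcal L}\rho$. Since $X_{ab}\rho_s=e^{s\mathcal L}(\rho F_{ab})$, both conditions persist along the flow. The entropy $\int\rho_s\ln\rho_s$ has derivative $-J$. For $w=X_{cd}\rho_s$, which also solves the heat equation,

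$$(\partial_s-\mathcal L)\frac{w^2}{\rho_s}=-2\rho_s\sum_{a<b}\Big(X_{ab}\frac w{\rho_s}\Big)^2.$$

Thus $J$ and $J_\perp$ have derivatives $-2K$ and $-2K_\perp$. Because $SO(n)$ is compact and connected, $\rho_s\to1$ smoothly. Integrating (11) over $s\ge0$ gives

$$(n+l)\int h\rho\le(1+C\sqrt\eta)\,\frac{J+J_\perp}2\Big|_{s=0}=(1+C\sqrt\eta)\,\mathbb E_\rho|\nabla h|^2,$$

which is (7).

### B.2 A partial trace and the error terms

Let $M_{ab}=\sum_cX_{ac}F_{cb}$. By (8), $M-M^\top=(n-2)F$. For $a\ne b$, the sum defining $M_{ab}$ has at most $n-2$ nonzero terms. Distinct triples $(a,c,b)$ of different indices correspond to distinct terms of $\Gamma$. Cauchy–Schwarz therefore gives $\sum_{a\ne b}M_{ab}^2\le(n-2)\Gamma$.

This inequality holds in every orthonormal basis of $\mathbb R^n$, because $4\Gamma$ is the squared norm of a tensor and $M$ is a contraction of it. At each point, choose a basis in which the symmetric part of $M$ has constant diagonal. This gives

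$$(n-2)\Gamma\ge\|M\|_F^2-\frac{(\operatorname{tr}M)^2}n. \tag{12}$$

The right side is at least the squared norm $(n-2)^2\|F\|_F^2/4$ of the skew part. We recover the curvature bound $K\ge(n-2)J/2$, and in particular

$$J\le6K/n. \tag{13}$$

Call a quantity *negligible* if its absolute value is at most $C\eta nK$. Write $x\simeq y$ if $x-y$ is negligible. By (10), (13) and $\eta\ge1/n$, the following three quantities are negligible:

$$K,\qquad \mathbb E_\rho\big[\|F\|_F^2\sqrt\Gamma\big]\le\eta n^{3/2}\sqrt{2JK},\qquad \sqrt n\,\mathbb E_\rho\big[\|F\|_F\sqrt\Gamma\big]\le\sqrt{2nJK}. \tag{14}$$

### B.3 Doubling the curvature bound

*Step 1: An operator identity.* With all indices summed from $1$ to $n$,

$$\sum X_{cb}X_{ac}X_{bd}X_{da}=\sum X_{ac}X_{bd}X_{cb}X_{da}.$$

Indeed, move $X_{cb}$ two places to the right. By (8), the first exchange produces $-(n-2)\sum X_{ab}X_{bd}X_{da}$. The second produces $(n-2)\sum X_{ac}X_{cd}X_{da}$, and the two cancel.

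Apply the identity to $h$, integrate against $\rho$, and transfer the first two operators on each side to $\rho$. By (9),

$$\mathbb E_\rho\big[\operatorname{tr}M^2+\operatorname{tr}(F^2M)\big]=\mathbb E_\rho\sum(X_{bd}F_{ac}+F_{bd}F_{ac})\,X_{cb}F_{da}\simeq0. \tag{15}$$

The last step uses Cauchy–Schwarz over the four indices and (14).

*Step 2: A quartic identity.* By (9),

$$\mathbb E_\rho\operatorname{tr}F^4=-\mathbb E_\rho\sum X_{ab}(F_{bc}F_{cd}F_{da}).$$

Differentiating the first factor gives $\operatorname{tr}(F^2M)$, and so does differentiating the third. The middle factor gives $\sum F_{bc}F_{da}X_{ab}F_{cd}$, whose mean is negligible by (14). Together with (15), this yields

$$\mathbb E_\rho\operatorname{tr}M^2\simeq\tfrac12\mathbb E_\rho\operatorname{tr}F^4=\tfrac12\mathbb E_\rho\|F^2\|_F^2\ge0. \tag{16}$$

*Step 3: The scalar part.* We have $\operatorname{tr}M=-2\mathcal Lh$ and $\mathcal L\rho=\rho(\mathcal Lh+\frac12\|F\|_F^2)$. Hence

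$$\mathbb E_\rho(\mathcal Lh)^2=\int\mathcal L\rho\,\mathcal Lh-\tfrac12\mathbb E_\rho\big[\|F\|_F^2\,\mathcal Lh\big].$$

Since $\mathcal L$ commutes with the fields, the first term equals $\sum_{a<b,\,c<d}\int(X_{ab}X_{cd}\rho)(X_{ab}F_{cd})$. It is negligible by (9) and (14). Since $|\mathcal Lh|\le n\sqrt\Gamma$, the second term is at most $n$ times a negligible quantity. Therefore $\mathbb E_\rho(\operatorname{tr}M)^2/n\simeq0$.

*Step 4: Conclusion.* Every square matrix satisfies

$$\|M\|_F^2=\tfrac12\|M-M^\top\|_F^2+\operatorname{tr}M^2. \tag{17}$$

Inserting (16), (17) and Step 3 into (12) gives $(n-2)K\ge(n-2)^2J-C\eta nK$. Since $J\le6\eta K$ by (13),

$$nJ\le(1+C\eta)K. \tag{18}$$

### B.4 The rectangular directions

It remains to prove

$$lJ\le K_\perp+C\sqrt\eta\,K, \tag{19}$$

since adding (18) and (19) gives (11). If $l<\sqrt\eta\,n$, then (19) follows from (13). We therefore assume $l\ge\sqrt\eta\,n$.

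In this subsection, $a,c\le k$ and $b,b',d>k$. Let $R=(F_{ab})$ be the upper-right $k\times l$ block of $F$, and define

$$N_{ac}=\sum_bX_{ab}R_{cb},\qquad N'_{bd}=\sum_aX_{ab}R_{ad}.$$

For these indices, (8) reads $[X_{ab},X_{cd}]=-\delta_{ac}X_{bd}-\delta_{bd}X_{ac}$. Thus $N_{ac}-N_{ca}=-lF_{ac}$, and $N'$ is symmetric by (10).

*Step 1: Two parts of $K_\perp$.* Since $X_{bb'}h=0$, (8) gives $X_{bb'}R_{cd}=\delta_{b'd}R_{cb}-\delta_{bd}R_{cb'}$. These derivatives contribute exactly $(l-1)J_\perp$ to $K_\perp$. By Cauchy–Schwarz, the derivatives $X_{ab}R_{cb}$ contribute at least $\mathbb E_\rho\|N\|_F^2/l$. Applying (17) to $N$,

$$K_\perp\ge(l-1)J_\perp+lJ_\parallel+\frac1l\,\mathbb E_\rho\operatorname{tr}N^2. \tag{20}$$

*Step 2: Exchanging two derivatives.* Integrating by parts twice,

$$\sum\int(X_{ab}X_{cb}\rho)(X_{cd}R_{ad})=\sum\int(X_{cd}X_{cb}\rho)(X_{ab}R_{ad})-\mathbb E_\rho\sum R_{cb}\,[X_{ab},X_{cd}]R_{ad}.$$

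The commutator term consists of two triple sums, $\sum R_{ab}X_{bd}R_{ad}$ and $\sum R_{cb}X_{ac}R_{ab}$. Each is at most $C\sqrt n\,\|F\|_F\sqrt\Gamma$ in absolute value, so its mean is negligible. Expanding the other terms by (9) gives

$$\mathbb E_\rho\big[\operatorname{tr}N^2+\langle N,RR^\top\rangle\big]\simeq\mathbb E_\rho\big[\|N'\|_F^2+\langle N',R^\top R\rangle\big]. \tag{21}$$

*Step 3: Completing a square.* By (9),

$$\mathbb E_\rho\|R^\top R\|_F^2=-\mathbb E_\rho\sum X_{ab}(R_{cb}R_{cd}R_{ad})\simeq-\mathbb E_\rho\big[\langle N,RR^\top\rangle+\langle N',R^\top R\rangle\big].$$

The derivative of the middle factor is again negligible by (14). Eliminating $\langle N,RR^\top\rangle$ from (21),

$$\mathbb E_\rho\operatorname{tr}N^2\simeq\mathbb E_\rho\|N'+R^\top R\|_F^2\ge0.$$

Now (20) gives $K_\perp\ge(l-1)J-C\eta nK/l$. Since $l\ge\sqrt\eta\,n$ and $J\le6\eta K$, this proves (19) and hence Proposition 6. □

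### B.5 Proof of Theorem 3

We follow Herbst's argument. The diameter of $\mathcal V$ is at most $2\sqrt k$, so we may assume $t\le2\sqrt k$. Convolution under the isometric left action of $SO(n)$ approximates $g$ uniformly by smooth 1-Lipschitz functions, so we may also assume that $g$ is smooth.

Put $\eta=\max\{1/n,\,2t/\sqrt n\}\le4$, and let $A=(1+C\sqrt\eta)/(2n-k)$ be the constant in (7). Let $u(\lambda)=\ln\mathbb E_\mu e^{\lambda g}$. For $0<\lambda\le nt$, Proposition 6 applies to $h=\lambda g-u(\lambda)$ and gives $\lambda u'-u\le A\lambda^2$. Thus $(u/\lambda)'\le A$, and

$$u(\lambda)\le\lambda\,\mathbb E_\mu g+A\lambda^2.$$

Markov's inequality at $\lambda=t/(2A)\le nt$ bounds the tail by $\exp(-t^2/(4A))$. This is (5). □

## C Nuclear balls and the proof of Theorem 1

From now on $\delta=\sqrt k$, so the floor equals $k$.

### C.1 No candidate succeeds often

Define $p(\epsilon)=\sup_Y\mu\{Q:\|Q-Y\|_*\le(1-\epsilon)k\}$.

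**Lemma 7 (Measure of a nuclear ball).** *For $0<\epsilon<1$,*

$$\ln p(\epsilon)\le-\nu\epsilon+C\big(\nu\epsilon^{5/4}+\sqrt{\nu\epsilon}\big)\qquad\text{and}\qquad p(\epsilon)\le Ce^{-c\nu\epsilon}.$$

*Proof.* Fix $Y$ and let $A_Y=\{V\in\mathcal V:\langle Y,V\rangle\le0\}$. We claim that $\mu(A_Y)\ge1/4$. For even $n$, this follows from the invariance $V\mapsto-V$.

For odd $n$, split the rows into blocks of sizes $1,1,n-2$. Let $D_i$ be diagonal, with $+1$ on block $i$ and $-1$ elsewhere. Then $D_i\in SO(n)$ and $I+D_1+D_2+D_3=0$. At least one of $V,D_1V,D_2V,D_3V$ therefore lies in $A_Y$, which proves the claim.

Let $g_Y(Q)=\operatorname{dist}(Q,A_Y)$. Theorem 3, applied to $-g_Y$ with $t=\mathbb E_\mu g_Y\le2\sqrt k$, gives $1/4\le\exp(-cnt^2)$. Together with (3), this shows

$$\mathbb E_\mu g_Y\le C/\sqrt n,\qquad\text{and}\qquad \|Q-Y\|_*\le(1-\epsilon)k\ \Longrightarrow\ g_Y(Q)\ge\sqrt{2\epsilon k}. \tag{22}$$

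Both assertions of the lemma are trivial when $\nu\epsilon$ is below a fixed constant. Otherwise, apply Theorem 3 to $g_Y$ with

$$t=\sqrt{2\epsilon k}-\mathbb E_\mu g_Y\ge\sqrt{2\epsilon k}\,\big(1-C/\sqrt{\nu\epsilon}\big)\ge\tfrac12\sqrt{2\epsilon k}.$$

We have $t^2/n\le2\epsilon$, $n^{-1/2}\le\nu^{-1/4}\le\epsilon^{1/4}$, and $(2n-k)k/2\ge\nu$. Hence

$$-\ln p(\epsilon)\ge\nu\epsilon\,\frac{(1-C/\sqrt{\nu\epsilon})^2}{1+C\epsilon^{1/4}},$$

which implies both bounds. □

### C.2 A Gaussian candidate succeeds often enough

Let $Z$ be an $n\times k$ standard Gaussian matrix.

**Lemma 8 (Gaussian candidates).** *There are absolute constants $\epsilon_0,C_0>0$ with the following property. If $\epsilon\le\epsilon_0$ and $\nu\epsilon\ge C_0$, there is $\sigma=\sigma(n,k,\epsilon)$ such that every $G$ with $\|G\|_F\le\sqrt k$ and $\|G\|_*\ge(1-\epsilon)k$ satisfies*

$$\Pr\big(\|G-\sigma Z\|_*\le(1-\epsilon)k\big)\ge q(\epsilon):=\exp\big(-\nu\epsilon-C\nu\epsilon^{3/2}-C\sqrt{\nu\epsilon}\big).$$

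*Proof.* Let $\theta\in[\epsilon,2\epsilon]$ be a parameter to be chosen. Put $s^2=2\theta k/\nu$ and $X=G+sZ$.

*Step 1: The expected nuclear norm.* Write $G=QS$ with $Q^\top Q=I$ and $S\succeq0$. Let $\Sigma$ be the symmetric part of the $k\times k$ Gaussian matrix $Q^\top Z$. Then $\mathbb E\|\Sigma\|_F^2=k(k+1)/2=m-\nu$. Define

$$\bar\Sigma=\Sigma\,\mathbf 1\{s^2\|\Sigma\|_{\rm op}^2\le\sqrt\theta\},\qquad B=s\bar\Sigma,\qquad \kappa=\mathbb E\|\bar\Sigma\|_F^2.$$

Since $k^2\le3\nu$, the truncation loses little:

$$0\le m-\nu-\kappa\le k s^2\theta^{-1/2}\,\mathbb E\|\Sigma\|_{\rm op}^4\le C\sqrt\theta\,\nu. \tag{23}$$

Factor $X$ as the product of $X(I-B)^{1/2}$ and $(I-B)^{-1/2}$. This gives

$$2\|X\|_*\le\operatorname{tr}(I-B)^{-1}+\|X\|_F^2-\langle B,X^\top X\rangle.$$

We bound the three means. The matrix $B$ is odd in $Z$, so

$$\mathbb E\operatorname{tr}(I-B)^{-1}=\mathbb E\operatorname{tr}(I-B^2)^{-1}\le k+\frac{s^2\kappa}{1-\sqrt\theta}.$$

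Next, $\mathbb E\|X\|_F^2\le k+s^2m$. In the third term, only the part of $X^\top X$ that is linear in $Z$ contributes. The skew part of $Q^\top Z$ is centered and independent of $\Sigma$, and orthogonal invariance gives $\mathbb E\bar\Sigma^2=(\kappa/k)I$. Therefore

$$\mathbb E\langle B,X^\top X\rangle=2s\,\mathbb E\operatorname{tr}(BSQ^\top Z)=2s^2\kappa\,\frac{\operatorname{tr}S}k\ge2(1-\theta)s^2\kappa.$$

Combining these estimates with (23) and $\kappa\le2\nu$,

$$\mathbb E\|X\|_*\le k+\frac{s^2\nu}2(1+C\sqrt\theta)=k+\theta k(1+C\sqrt\theta).$$

*Step 2: Choice of $\theta$.* Put $\zeta=\sqrt\epsilon+(\nu\epsilon)^{-1/2}$. The function $Z\mapsto\|X\|_*$ has Lipschitz constant $s\sqrt k=\theta k\sqrt{2/(\nu\theta)}$. By Chebyshev's inequality and the symmetry of $Z$, with probability at least $3/4$,

$$(1-2\theta)\|G-sZ\|_*\le k(1-\theta+C_1\zeta\theta). \tag{24}$$

Here $C_1$ is absolute. Choose $\theta=\epsilon(1+2C_1\zeta)$, which is at most $2\epsilon$ for suitable $\epsilon_0$ and $C_0$. The right side of (24) is then at most $(1-\epsilon)k$.

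*Step 3: Change of measure.* Let $\sigma=(1-2\theta)s$ and $b=2\theta G/\sigma$. Then

$$G-\sigma(b+Z)=(1-2\theta)(G-sZ),\qquad \tfrac12\|b\|_F^2\le\frac{\nu\theta}{(1-2\theta)^2}.$$

For the success set $\mathcal S=\{z:\|G-\sigma z\|_*\le(1-\epsilon)k\}$,

$$\Pr(Z\in\mathcal S)=\mathbb E\Big[\mathbf 1_{\mathcal S}(b+Z)\,e^{-\|b\|_F^2/2-\langle b,Z\rangle}\Big]\ge\tfrac14e^{-\|b\|_F^2/2}.$$

The inequality holds because (24) and $\langle b,Z\rangle\le0$ occur together with probability at least $1/4$. Substituting the value of $\theta$ completes the proof. □

### C.3 Proof of Theorem 1

*Lower bound.* For $\|G\|_F\le\sqrt k$, let

$$f_G(W)=\tfrac12\|W-W_0\|_F^2+\langle G,W-W_0\rangle.$$

The gradient answer $W-W_0$ and the identity Hessian are valid for all these objectives. The candidate list is therefore independent of $G$, and $\nabla f_G(W_t)=G-Y_t$ with $Y_t=W_0-W_t$. For $G\sim\mu$, a union bound gives

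$$\Pr\big(B_T(f_G)\le(1-\epsilon)k\big)\le Tp(\epsilon). \tag{25}$$

Some fixed $G$ has success probability at most this average. Hence $T^*(\epsilon)\ge2/(3p(\epsilon))$, and Lemma 7 applies.

*Upper bound.* Query the gradient $H$ and the Hessian $\mathcal A$ at $W_0$. The error $G=\nabla f(W_0)-H$ satisfies $\|G\|_F\le\sqrt k$. For any $Y$, the point $W_0-\mathcal A^{-1}(H+Y)$ has gradient $G-Y$.

Suppose first that Lemma 8 applies. Besides $W_0$, list the point with $Y=0$ and $T-2$ independent points with $Y=\sigma Z$. If $\|G\|_*\le(1-\epsilon)k$, the first of these succeeds. Otherwise the failure probability is at most $(1-q(\epsilon))^{T-2}$. Thus $T=2+\lceil\ln3/q(\epsilon)\rceil$ suffices.

For the remaining parameters, a Frobenius net of the error ball gives $T^*(\epsilon)\le1+5^m$ whenever $\epsilon\le1/2$. This proves the upper bound in (2) if $\epsilon>\epsilon_0$ or $\nu<C_0/\epsilon_0$. In the last case, $\epsilon<C_0/\nu\le\epsilon_0$, monotonicity gives $T^*(\epsilon)\le T^*(C_0/\nu)\le C$. □

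**Deterministic lists.** Randomness is unnecessary if $\epsilon\to0$ and $\nu\epsilon/\ln m\to\infty$. Take a Frobenius net of the error ball with mesh $\sqrt k/\nu$ and at most $(3\nu)^m$ points. Its nuclear mesh is at most $k/\nu$. Put $\epsilon'=\epsilon+1/\nu$. By a union bound, $Y=0$ and $1+\lceil m\ln(3\nu)/q(\epsilon')\rceil$ Gaussian candidates serve every net point at level $\epsilon'$ with positive probability. Hence a fixed list of size $\exp((1+o(1))\nu\epsilon)$ works for every error.

## D Proofs of the remaining results

### D.1 Proof of Corollary 2

Let $\epsilon_T=\ln T/\nu$, let $\Xi=1-B_T/k$ be the relative gain, and fix $\xi\in(0,1)$.

For the random instance in (25), $\Pr(\Xi\ge\epsilon)\le Tp(\epsilon)$. Take $L=\max\{2,1/c\}$, with $c$ from Lemma 7. Since $p$ is nonincreasing,

$$\mathbb E\Xi\le(1+\xi)\epsilon_T+L\epsilon_T\,Tp\big((1+\xi)\epsilon_T\big)+\int_{L\epsilon_T}^\infty CTe^{-c\nu\epsilon}\,d\epsilon.$$

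Lemma 7 gives $Tp((1+\xi)\epsilon_T)\le T^{-\xi+o(1)}$. The integral is $O(1/\nu)=o(\epsilon_T)$. Thus every algorithm has an instance with $\mathbb E\Xi\le(1+\xi+o(1))\epsilon_T$.

Conversely, run the algorithm of Appendix C.3 with $\epsilon=(1-\xi)\epsilon_T$. The candidate $Y=0$ ensures $\Xi\ge0$. Since $Tq(\epsilon)=T^{\xi-o(1)}\to\infty$, we have $\Xi\ge\epsilon$ with probability $1-o(1)$, uniformly over instances. Letting $\xi\downarrow0$ proves (4). □

### D.2 Proof of Corollary 4

The hypotheses force $n\to\infty$, so Theorem 3 gives the upper bound.

For the lower bound, define $\epsilon$ by $\sqrt{2\epsilon k}=t+C/\sqrt n$, with $C$ from (22). Then $\epsilon\to0$ and $\nu\epsilon=(1+o(1))(2n-k)t^2/4\to\infty$. Every $Q\in\mathcal V$ satisfies the hypotheses of Lemma 8. Averaging that lemma over $Q\sim\mu$ produces a fixed $Y$ with

$$\mu\{Q:\|Q-Y\|_*\le(1-\epsilon)k\}\ge q(\epsilon)=e^{-(1+o(1))\nu\epsilon}.$$

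By (22), the 1-Lipschitz function $g_Y$ is at least $\mathbb E_\mu g_Y+t$ on this set. □

### D.3 Proof of Proposition 5

Rogers (1963) shows that for $m\ge9$, a Euclidean ball of radius $r>1$ in $\mathbb R^m$ is covered by at most $Cm^{5/2}r^m$ unit balls. For $m<9$, the elementary bound $(3r)^m$ suffices. Apply this with $r=1/(1-\epsilon)$ and use the rescaled centers as the matrices $Y$ in Appendix C.3. Since $\|\cdot\|_*\le\sqrt k\|\cdot\|_F$, the upper bound follows.

For the lower bound, let $\mathcal B_*$ and $\mathcal B_F$ be the nuclear and Frobenius unit balls. Urysohn's inequality bounds the volume radius of a convex body by the spherical mean of its support function (Pisier, 1989). Here it gives

$$\left(\frac{\operatorname{vol}\mathcal B_*}{\operatorname{vol}\mathcal B_F}\right)^{1/m}\le\frac{\mathbb E\|Z\|_{\rm op}}{\mathbb E\|Z\|_F}\le\frac{\sqrt n+\sqrt k}{\sqrt{m-1}}.$$

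Repeat the argument for (25) with $G$ uniform in $\sqrt k\,\mathcal B_F$. Since $(m/(m-1))^{m/2}\le2$, each candidate succeeds with probability at most $2[(1-\epsilon)(1+\sqrt{k/n})]^m$. This proves the second lower bound in (6).

If $\Lambda\ge2\ln2$, that bound implies the first. Otherwise $\epsilon\ge\Lambda/2$, and the first follows from (25), the estimate $p(\epsilon)\le Ce^{-c\nu\epsilon}$, and $\nu\ge m/3$. □
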